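# Every VC Class Is PAC Learnable with Least-Effort Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that errs on 1% of a population can err on most of it once it is published: rejected agents improve until they are accepted, and they may all head for that 1%. Attias et al. showed that, for this reason, finite VC dimension does not suffice for learning with improvements. Their agents choose whichever reachable accepted point is worst for the learner.

We show that the obstacle disappears when the learner can work out where an agent would go, for example to the cheapest accepted point under an arbitrary known cost function. Every class of VC dimension $d$ is then learnable, for every improvement function and every unknown distribution. The learner uses $O(d/(\epsilon^2\delta))$ labeled examples, and a number of unlabeled examples polynomial in that quantity and in the dual VC dimension. It publishes one classifier and never sees the label of an agent after a move. The label bound is optimal, and its factor $1/\delta$ is necessary for general response rules. Neither conservative nor proper learners can achieve the result.

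## 1 Introduction

When a lender publishes its criteria, rejected applicants change their circumstances in order to meet them. Attias, Blum, Naggita, Saless, Sharma and Walter [ABN+25] introduced a PAC model for the case in which these changes are real. An agent moves to an accepted point of its improvement set, and the classifier is judged against the true label of the point where the agent ends up.

They found that such agents can help the learner enough to make zero error possible. They also found that such agents can defeat it. A false positive too rare to appear in any sample can attract half of the population, so that even unions of two intervals are not learnable. The main remedy so far has been to accept only points that are sure to be positive. This requires special structure in the class or in the distribution [ABN+25, SS25].

The impossibility results let each agent choose the reachable accepted point that is worst for the learner. In the standard model of strategic behavior [HMPW16], an agent goes to the *cheapest* one. Which classes are learnable when agents improve with least effort?

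The danger is still present, since the cheapest accepted point may well be a false positive. If the learner rejects a suspicious point, the agents go to the next cheapest, which may be no better. The points they go to need not lie in the support of the data, so the learner cannot even estimate the loss of a given classifier. Nevertheless, the answer is *every class of finite VC dimension*. The proof uses nothing about costs. It needs only that the learner can narrow each agent's move down to at most $w$ candidates, where $w=1$ for least-effort agents.

Our results are the following.

- In Section 3, we give a class of VC dimension one on which worst-case agents make learning impossible. With least-effort agents, the same class defeats every conservative learner and every proper learner.

- In Section 4, we prove that every class of VC dimension $d$ is learnable from $O(wd/(\epsilon^2\delta))$ labeled examples and a bounded number of unlabeled ones. This follows from a post-processing theorem. Using *no labels*, any classifier with error $\eta$ before the agents move can be trimmed to one with expected loss $O(\sqrt{w\eta})$ after they move.

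- In Section 5, we prove matching lower bounds on the number of labels, which hold even when the distribution is known.

**Related Work.** Sharma and Sun [SS25] showed that, against worst-case agents, a class is properly learnable for all improvement functions exactly when it has finite VC dimension and is "nearly minimally consistent". Ashkezari and Ben-David [AB26] characterized an online version by a Littlestone-type dimension. Their learner sees each agent before choosing a classifier and receives feedback after the move. Shrivastava et al. [SAR+26] gave PAC bounds for linear classifiers, using an oracle to construct labels after the move.

The closest statistical problem is that of Goldwasser, Kalai, Kalai and Montasser [GKKM20]. They learn any VC class under an arbitrary *fixed* test distribution by abstaining on a small part of the training distribution. The square-root loss and the idea of our first lower bound come from their work. Here the test distribution is an arbitrary function of the classifier.

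Goel, Hanneke, Moran and Shetty [GHMS23], building on [Han12], handle adaptively chosen points with a potential that measures how richly the version space labels random points. Our envelopes and our potential adapt that idea. Their general result needs the data distribution to be known and the adversarial points to be labeled. For unknown distributions, the guarantees against adaptive adversaries in [YB26, EG26, BEG+26] require structure beyond finite VC dimension. We do not settle that online problem, since our learner has clean unlabeled data.

We also use multiplicative weights [FS99] and the device of keeping one expert for each guess of the missing labels [BPS09]. Our theorem parallels that of Montasser, Hanneke and Srebro [MHS19] for adversarial robustness, which also uses an improper learner and the dual VC dimension. In their setting, a training example reveals the labels of all its perturbations.

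## 2 Formal Setting: Improvements with a Response Rule

Let $\mathcal X$ be the instance space. We take it to be countable, for example $\mathbb Q^p$, so that no measurability questions arise. No bound depends on its size. We identify a classifier with the set of points it accepts. The target $f^*$ belongs to a known class $\mathcal H$ of VC dimension $d\ge1$, and agents are drawn from an unknown distribution $\mathcal D$.

As in [ABN+25], agent $x$ has an improvement set $\Delta(x)\subseteq\mathcal X$, and its reaction set under a classifier $h$ is
$$
\Delta_h(x)=\begin{cases}\{x\}&\text{if }x\in h\text{ or }\Delta(x)\cap h=\emptyset,\\ \Delta(x)\cap h&\text{otherwise.}\end{cases}
$$
We add a description of what the learner knows about the agent's choice within this set.

**Definition 2.1 (Response rule).** A *response rule* $\Gamma$ assigns to each $h$ and $x$ a possibly random, nonempty *shortlist* $\Gamma_h(x)\subseteq\Delta_h(x)$. It has *width* $w$ if every shortlist has at most $w$ points. The loss of $h$ is
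$$
\mathrm{Loss}(h,f^*)=\Pr_{x\sim\mathcal D,\,\Gamma}\big[\,h(x')\ne f^*(x')\text{ for some }x'\in\Gamma_h(x)\,\big].
$$

The model of [ABN+25] is the *worst-case rule* $\Gamma_h=\Delta_h$, whose width can be infinite. A *least-effort* agent goes to the cheapest point of $\Delta_h(x)$, with ties and unattained minima resolved in any fixed way. This rule has width $1$, and so does any known way of choosing at random. An agent whose cost function is one of $w$ known candidates has width $w$. We assume no relation between the rule, the target and the distribution.

**Definition 2.2 (Learning under a response rule).** The learner knows $\mathcal H$, $\Delta$ and $\Gamma$. It receives independent examples from $\mathcal D$, some labeled by $f^*$ and some unlabeled, and it may use random bits. It *PAC-learns $\mathcal H$ under $\Gamma$* if, for every $\mathcal D$ and $f^*\in\mathcal H$, its output satisfies $\mathrm{Loss}(h,f^*)\le\epsilon$ with probability at least $1-\delta$. The sample sizes may not depend on $\mathcal D$ or $f^*$.

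For a rule of width $w$, draw $x\sim\mathcal D$ and then a uniform point $z$ of $\Gamma_h(x)$. The *destination* is $z$ if $z\in h$, and a dummy symbol $\bot$ otherwise. Let $Q_h$ be its law. The learner can simulate a draw from $Q_h$ with one unlabeled example. We have
$$
\mathrm{Loss}(h,f^*)\le\mathcal D(f^*\setminus h)+w\,Q_h(h\setminus f^*).\tag{1}
$$
Indeed, an agent that remains rejected is an error only if it lies in $f^*\setminus h$. Any other agent is an error only if its shortlist meets $h\setminus f^*$, and then its destination lies in that set with probability at least $1/w$.

**Definition 2.3 (Local dual dimension).** Let $s$ be the largest integer for which there are $x\in\mathcal X$ and $f_1,\dots,f_s\in\mathcal H$ such that the vectors $(f_1(z),\dots,f_s(z))$, for $z\in\Delta(x)\cup\{x\}$, exhaust $\{0,1\}^s$.

The number $s$ is at most the dual VC dimension of $\mathcal H$, so $s<2^{d+1}$ [Ass83]. It is at most $p$ for halfspaces in $p$ dimensions and for any class on $\{0,1\}^p$. It is also at most $\log_2(1+\sup_x|\Delta(x)|)$.

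We use four standard facts about a class of VC dimension at most $d$. Here $c$ is a universal constant and $\beta\in(0,1/2)$. The *trace* of a set on a sequence of points is its membership vector.

- **(F1)** The class has at most $(k+1)^d$ traces on $k$ points [Sau72].
- **(F2)** With probability at least $1-\beta$, a sample of size at least $cd\ln(1/\beta)/\beta$ meets every set of the class that has measure at least $\beta$ [BEHW89].
- **(F3)** With probability at least $1-\beta$, a sample of size at least $c(d+\ln(1/\beta))$ estimates the measure of every set of the class to within $1/8$ [VC71].
- **(F4)** If $A$ is the set of traces on some sequence, at most $d|A|$ pairs in $A$ differ in exactly one coordinate. The one-inclusion predictor, trained on $m$ realizable examples, has expected error at most $2d/m$ [HLW94].

## 3 Separating Least-Effort Learning from Worst-Case, Conservative and Proper Learning

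Call a learner *conservative* if its output has no false positives with probability at least $1-\delta$. The construction below is a variant of Example 2 of [ABN+25].

**Theorem 3.1.** There are a class of VC dimension one and an improvement function that are not learnable under the worst-case rule. Under a least-effort rule they are learnable, but not by a conservative learner and not by a proper learner.

*Proof.* Let $\mathcal X=\{x_0\}\cup\{1,2,\dots\}$, and let the concepts be $f_b=\{1,2,\dots\}\setminus\{b\}$. The integers cannot move. The agent $x_0$ can move to any integer, and smaller integers are cheaper. Learnability under least effort follows from Theorem 4.1.

Suppose a learner draws $m$ examples in total, and give it all their labels. Let $N=20m$. Put mass $1/2$ on $x_0$ and spread the rest uniformly over $[N]$.

First choose $b$ uniformly in $[N]$. With probability at least $0.9$ it is not sampled, and it is then uniform among the unsampled points of $[N]$. If $h$ rejects more than half of $[N]$, its loss is at least $1/4$. Otherwise $h$ accepts at least $0.45N$ unsampled points, so it accepts $b$ with conditional probability at least $0.45$. Thus, with probability above $0.4$, either the loss is at least $1/4$ or $b$ is a false positive. This rules out conservative learners. It also rules out all learners under the worst-case rule, where accepting $b$ makes $x_0$ an error.

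Now choose $b$ uniformly in $\{1,2\}$. With probability at least $0.9$ neither point is sampled. A proper learner then sends $x_0$ to $1$ or $2$, independently of $b$. Its loss is therefore at least $1/2$ with probability above $0.4$. ∎

## 4 PAC Learning of Arbitrary VC Classes

**Theorem 4.1 (Main theorem).** Let $\mathcal H$ have VC dimension $d$, let $\Delta$ be any improvement function, and let $\Gamma$ be any response rule of width $w$. For $\epsilon,\delta\in(0,1/2)$, the class $\mathcal H$ is PAC learnable under $\Gamma$ from
$$
m=O\!\left(\frac{wd}{\epsilon^2\delta}\right)
$$
labeled examples and $O\big(m^3(s+\log m)\log^2m\big)$ unlabeled examples.

In particular, a class is learnable for all improvement functions and all least-effort rules if and only if its VC dimension is finite.

The learner first fits an ordinary classifier $g$, and then removes a small part of it. It chooses this part so that the agents do not crowd into the false positives of $g$, wherever those may be.

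**Theorem 4.2 (Trimming).** Let $g\subseteq\mathcal X$ be any classifier, let $\alpha,\gamma\in(0,1/2)$, and put $k=\lceil d/\gamma\rceil$. There is a randomized algorithm that uses $O\big(k^3(s+\log k)\log^2k\big)$ unlabeled examples, and no labels, and returns $h\subseteq g$ such that:

(a) $\Pr[\mathcal D(g\setminus h)>\alpha]\le\gamma$;

(b) for every $f\in\mathcal H$,
$$
\mathbb E\,Q_h(g\setminus f)\le\frac{16\,\mathcal D(g\setminus f)+71\gamma}{\alpha}.
$$

*Proof of Theorem 4.1 from Theorem 4.2.* Take $m=\lceil1000wd/(\epsilon^2\delta)\rceil$, $\gamma=d/m$ and $\alpha=\epsilon/3$, so that $k=m$. Let $g$ be the one-inclusion predictor and let $\eta$ be its ordinary error. Then $\mathbb E\eta\le2\gamma$ by (F4). Trim $g$ to obtain $h$. By (1),
$$
\mathrm{Loss}(h,f^*)\le\eta+\mathcal D(g\setminus h)+w\,Q_h(g\setminus f^*).\tag{2}
$$
By Markov's inequality, the first term exceeds $\epsilon/3$ with probability at most $6\gamma/\epsilon$. By (a), the second does so with probability at most $\gamma$. By (b), the third has expectation at most $309w\gamma/\epsilon$, so it exceeds $\epsilon/3$ with probability at most $927w\gamma/\epsilon^2$. These three probabilities sum to at most $\delta$.

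Finite VC dimension is necessary because $\Delta(x)=\{x\}$ gives the standard PAC model. ∎

The rest of this section proves Theorem 4.2. Fix $g$, and let
$$
\mathcal E=\{g\setminus f:f\in\mathcal H\}
$$
be the family of possible false-positive regions. It has VC dimension at most $d$.

### 4.1 Warm-up: Finitely Many Regions

We first keep the agents from crowding into any of finitely many sets. Each point is given a price, and expensive points are rejected. Whenever a simulated agent lands in a set, the weight of that set in the price goes up.

**Lemma 4.3.** Given sets $C_1,\dots,C_N\subseteq\mathcal X$, one can use $O(\ln(N/\gamma)/\gamma)$ unlabeled examples to produce a random $h\subseteq g$ such that $\Pr[\mathcal D(g\setminus h)>\alpha]\le\gamma$ and
$$
\mathbb E\,Q_h(C_i)\le\frac{8\,\mathcal D(C_i)+4\gamma}{\alpha}\qquad\text{for every }i.
$$

*Proof.* Draw $\lceil8\ln(N/\gamma)/\gamma\rceil$ examples. Let $\hat p_i$ be the fraction that lie in $C_i$, and put $b_i=2\hat p_i+\gamma$. If $\mathcal D(C_i)\le\gamma$, then $b_i\ge\mathcal D(C_i)$. Otherwise the Chernoff bound gives $\Pr[\hat p_i<\mathcal D(C_i)/2]\le\gamma/N$. So, with probability at least $1-\gamma$,
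$$
b_i\ge\mathcal D(C_i)\quad\text{for all }i.\tag{3}
$$

Start with weights $\lambda_i=1$ and run $T=\lceil\ln(2N)/\gamma\rceil$ rounds. In round $t$, use the current weights to define
$$
p_t(z)=\frac{\sum_i\lambda_i\,\mathbb I[z\in C_i]/b_i}{\sum_i\lambda_i},\qquad h_t=\{z\in g:p_t(z)\le1/\alpha\}.
$$
Draw $z_t\sim Q_{h_t}$ with a fresh example, and multiply $\lambda_i$ by $1+\gamma/b_i$ for each $i$ with $z_t\in C_i$. At the end, return $h_t$ for a uniformly random $t\in[T]$.

If (3) holds, then $p_t$ has mean at most $1$ under $\mathcal D$, whatever the weights are. Markov's inequality then gives $\mathcal D(g\setminus h_t)\le\alpha$ for every $t$.

A destination other than $\bot$ lies in $h_t$. Hence each round multiplies the total weight by at most $1+\gamma/\alpha$. If $\nu_i$ is the number of rounds with $z_t\in C_i$, it follows that
$$
(1+\gamma/b_i)^{\nu_i}\le Ne^{\gamma T/\alpha}.
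$$
We have $\gamma/b_i\le1$, and $\ln(1+y)\ge y/2$ on $[0,1]$. Therefore
$$
\frac{\nu_i\gamma}{2b_i}\le\ln N+\frac{\gamma T}{\alpha}\le\frac{2\gamma T}{\alpha}.
$$
This holds whether or not (3) does. Since $z_t$ has law $Q_{h_t}$ given the past,
$$
\mathbb E\,Q_h(C_i)=\frac{\mathbb E\,\nu_i}{T}\le\frac{4\,\mathbb E\,b_i}{\alpha}=\frac{8\,\mathcal D(C_i)+4\gamma}{\alpha}.\qquad∎
$$

This already handles finite classes. For an infinite class it is not enough to apply the lemma to a finite cover of $\mathcal E$ under $\mathcal D$. The true region differs from its representative on a set of small measure, and all the agents may move into that set.

### 4.2 Envelopes

We replace representatives by slightly larger sets. For a nonempty $V\subseteq\mathcal E$, write $V[B]$ for the set of traces of $V$ on a sequence $B$.

**Definition 4.4 (Probe and envelope).** A *probe* of $V$ is a pair $(B,\tau)$, where the block $B$ is drawn from $\mathcal D^k$ and $\tau$ is uniform in $V[B]$. The probe *covers* the set
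$$
U=\bigcup\{E\in V:E\text{ has trace }\tau\text{ on }B\}.
$$
Let $K=\lceil c(s+\ln(2/\gamma))\rceil$. An *envelope* of $V$ is the set of points covered by at least half of $K$ independent probes.

**Lemma 4.5.** An envelope $C$ of $V$ satisfies $\mathbb E\,\mathcal D(C)\le2\sup_{E\in V}\mathcal D(E)+4\gamma$.

*Proof.* Take one probe $(B,\tau)$ and an independent $z\sim\mathcal D$. Choose, without looking at $z$, a set $E_\tau\in V$ with trace $\tau$ on $B$. If $z\in U\setminus E_\tau$, then $\tau$ extends to $z$ in both ways.

Let $A=V[(B,z)]$, and let $e_i$ count the pairs in $A$ that differ only in coordinate $i$. Given $(B,z)$, the probability that $\tau$ extends in both ways is
$$
\frac{e_{k+1}}{|V[B]|}\le\frac{2e_{k+1}}{|A|}.
$$
By (F4), $\sum_ie_i\le d|A|$. The $k+1$ points are exchangeable, so the right side has expectation at most $2d/(k+1)\le2\gamma$. Hence $\mathbb E\,\mathcal D(U)\le\sup_{E\in V}\mathcal D(E)+2\gamma$.

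Finally, the indicator of $C$ is at most twice the average of the indicators of the $K$ covered sets. ∎

### 4.3 The Trimming Algorithm

A finite set $Z\subseteq\mathcal X$ partitions $\mathcal E$ into *cells*, where two regions share a cell if they have the same trace on $Z$. Each cell is a guess at which points of $Z$ are false positives. The algorithm never finds out which guess is right, so it guards against all of them.

**Trial$(Z)$.** Draw $K$ fresh blocks and use them to build an envelope of every cell of $Z$. Apply Lemma 4.3 to these envelopes, with fresh examples, and return the resulting classifier.

Let $n=\lceil16cd\ln(16/\gamma)/\gamma\rceil$, the sample size in (F2) for $\beta=\gamma/16$. Let $M=\lceil3d\ln(k+1)/\gamma\rceil$.

**Trim.**

1. Let $Z_1$ consist of $n$ unlabeled examples.
2. For each phase $j=1,\dots,M$, run Trial$(Z_j)$ independently $n$ times. For each returned classifier $h$, draw one destination from $Q_h$ with a fresh example. Add the destinations other than $\bot$ to $Z_j$ to obtain $Z_{j+1}$.
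3. Choose $J$ uniformly in $[M]$, and return the output of a fresh Trial$(Z_J)$.

For the analysis, fix $E^*=g\setminus f$ with $f\in\mathcal H$. Let $V_j$ be the cell of $Z_j$ that contains $E^*$, so that $V_1\supseteq V_2\supseteq\cdots$.

Given $Z_j$, consider a fresh trial followed by a fresh destination $z$. Let $C$ be the envelope of $V_j$ in that trial. Let $\mu_j$ be the law of $z$, averaged over all the randomness of the trial. Define the *escape probability*
$$
q_j=\Pr[z\in E^*\setminus C\mid Z_j].
$$
Given $Z_j$, the $n$ destinations of phase $j$ are independent draws from $\mu_j$. Call the phase *typical* if they meet every set $E^*\setminus E$, with $E\in\mathcal E$, whose $\mu_j$-measure is at least $\gamma/16$. These sets form a class of VC dimension at most $d$. By (F2), each phase is typical with probability at least $1-\gamma$.

Our potential is the VC entropy [VC71],
$$
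\Phi(V)=\mathbb E_{B\sim\mathcal D^k}\ln|V[B]|.
$$
It is monotone in $V$, and by (F1) it lies between $0$ and $d\ln(k+1)$.

An escaping agent lands on a point of $E^*$ that is incompatible with most of the probes. This alone need not lower $\Phi$, because the agent was responding to a classifier built from those very probes. The next lemma shows that escapes in many independent trials do lower it.

**Lemma 4.6.** If $q_j>\gamma$ and phase $j$ is typical, then $\Phi(V_{j+1})\le\Phi(V_j)-1/3$.

*Proof.* Condition on everything up to the end of phase $j$. This fixes $V=V_j$, $V'=V_{j+1}$ and $\mu=\mu_j$.

Say that a probe $(B,\tau)$ of $V$ *survives* if $\tau\in V'[B]$. In that case let $F(B,\tau)$ be a fixed member of $V'$ with trace $\tau$ on $B$. Otherwise let $F(B,\tau)=\emptyset$. In both cases the probe covers every point of $F(B,\tau)$. For a fresh probe, put
$$
\sigma=\Pr[\text{it survives}]=\mathbb E_B\frac{|V'[B]|}{|V[B]|},\qquad\pi(z)=\Pr[z\in F(B,\tau)],
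$$
and let $Y=\{z\in E^*:\pi(z)\le5/8\}$.

*Step 1: $\mu(Y)>\gamma/2$.* Imagine one more Trial$(Z_j)$, followed by a destination $z$ generated from a fresh agent $x$. Then $z$ has law $\mu$, and it escapes with probability $q_j$. The $K$ probes of $V$ in this trial give independent copies $F_1,\dots,F_K$ of $F(B,\tau)$, which are also independent of $x$.

Fix $x$. As $y$ ranges over $g\cap(\Delta(x)\cup\{x\})$, the sets $\{F\in\mathcal E\cup\{\emptyset\}:y\in F\}$ form a class of VC dimension at most $s$. By (F3), with probability at least $1-\gamma/2$, all these $y$ satisfy
$$
\pi(y)\le\frac1K\sum_{i=1}^K\mathbb I[y\in F_i]+\frac18.
$$
An escaping destination is one of these points $y$. It is covered by fewer than half of the probes, so it lies in fewer than half of the $F_i$. On the event above, it therefore lies in $Y$. Hence $\mu(Y)\ge q_j-\gamma/2>\gamma/2$.

*Step 2: $\sigma\le5/7$.* Every $E\in V'$ agrees with $E^*$ on the destinations of phase $j$. Since the phase is typical,
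$$
\mu(E^*\setminus E)<\gamma/16<\mu(Y)/8.
$$
As $Y\subseteq E^*$, this gives $\mu(Y\cap E)\ge\frac78\mu(Y)$. Averaging over a fresh probe,
$$
\tfrac78\,\sigma\,\mu(Y)\le\mathbb E\,\mu\big(Y\cap F(B,\tau)\big)=\sum_{z\in Y}\mu(z)\,\pi(z)\le\tfrac58\,\mu(Y).
$$
So $\sigma\le5/7$.

By Jensen's inequality,
$$
\Phi(V')-\Phi(V)=\mathbb E_B\ln\frac{|V'[B]|}{|V[B]|}\le\ln\sigma\le\ln\frac57<-\frac13.\qquad∎
$$

*Proof of Theorem 4.2.* Part (a) is the first conclusion of Lemma 4.3, applied in the final trial.

For (b), Lemma 4.6 shows that at most $3d\ln(k+1)\le\gamma M$ typical phases have $q_j>\gamma$. In expectation, at most $\gamma M$ phases are not typical. All other phases have $q_j\le\gamma$. Therefore
$$
\mathbb E\,q_J\le3\gamma.
$$

Next apply (F2) to the sample $Z_1$ and the class $\{E\setminus E^*:E\in\mathcal E\}$. With probability at least $1-\gamma$, every $E\in V_1$ has $\mathcal D(E)\le\mathcal D(E^*)+\gamma$. Since $V_J\subseteq V_1$,
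$$
\mathbb E\sup_{E\in V_J}\mathcal D(E)\le\mathcal D(E^*)+2\gamma.
$$
Let $C$ be the envelope of $V_J$ in the final trial. Its blocks are fresh, so Lemma 4.5 gives $\mathbb E\,\mathcal D(C)\le2\mathcal D(E^*)+8\gamma$. Applying Lemma 4.3 conditionally on the envelopes,
$$
\mathbb E\,Q_h(E^*)\le\mathbb E\,Q_h(C)+\mathbb E\,q_J\le\frac{16\mathcal D(E^*)+68\gamma}{\alpha}+3\gamma.
$$
This implies (b).

It remains to count examples. Both $M$ and $n$ are $O(k\log k)$, and there are $Mn+1$ trials. By (F1), each trial has $N\le(Mn+1)^d$ cells. A trial and its destination therefore use
$$
Kk+O(\ln(N/\gamma)/\gamma)=O(k(s+\log k))
$$
examples. Multiplying gives the stated bound. ∎

### 4.4 Consequences

Theorem 4.2 does not depend on how $g$ was obtained. It may come from noisy labels, from active learning, or from a model outside $\mathcal H$.

**Corollary 4.7.** Suppose that $f^*\in\mathcal H$ and that $g$ has ordinary error at most a known $\eta\in(0,1/(4w))$. Using only unlabeled examples, one can find $h\subseteq g$ with $\mathbb E\,\mathrm{Loss}(h,f^*)\le90\sqrt{w\eta}$.

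*Proof.* Take $\alpha=\sqrt{w\eta}$ and $\gamma=\eta$. By (2) and Theorem 4.2, the expected loss is at most $\eta+(\alpha+\gamma)+87w\eta/\alpha$. ∎

**Remark 4.8 (Keeping zero error).** Let $P$ be the set of points accepted by every concept consistent with the labeled sample. Since $P\subseteq f^*$, its only errors are positive agents that cannot reach it, and these can be recognized from labeled examples. Test $P$ on $\lceil\ln(1/\delta)/\epsilon\rceil$ fresh labeled examples. Publish it if it makes no error, and otherwise publish the classifier of Theorem 4.1.

The loss is at most $\epsilon$ with probability at least $1-2\delta$, and it is zero whenever $P$ has zero loss. Thus the general guarantee is compatible with the zero-error guarantees of [ABN+25].

**Remark 4.9 (Private costs).** The algorithm uses $\Gamma$ only through independent draws from distributions $Q_h$. The learner therefore need not know the costs, provided each unlabeled agent truthfully reports where it would go under one hypothetical classifier.

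## 5 Tight Bounds on the Number of Labels

**Theorem 5.1.** Let $d,w\ge1$, $\epsilon\le1/512$ and $\delta\le1/100$. In each case below, there are a class of VC dimension $d$, a response rule of width $w$ and a distribution $\mathcal D$ for which every learner needs the stated number of labeled examples, even if it knows $\mathcal D$.

(i) $\Omega(wd/\epsilon^2)$, with the worst-case rule and improvement sets of size at most $w$.

(ii) $\Omega(wd/(\epsilon^2\delta))$, provided that $\ln(d/\delta)\le w/(32\epsilon)$.

When $w=1$, all response rules coincide in (i). So at constant confidence, the optimal number of labels for least-effort agents is $\Theta(d/\epsilon^2)$. Part (ii) shows that, for general rules, confidence cannot be boosted at logarithmic cost.

*Proof.* For (i), put $a=\lfloor d/(128\epsilon)\rfloor$ and $L=1$. For (ii), put $a=\lfloor1/(4\epsilon)\rfloor$ and $L=\lfloor d/(64\delta)\rfloor\ge d$. Let $G=[L]\times[a]\times[w]$ and $N=|G|$. In both cases $N\ge4d$. We call the sets $\{\ell\}\times[a]\times[w]$ *columns*.

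*The instance.* The space consists of $G$, agents $x_1,\dots,x_a$, and one further point. Each $x_i$ has mass $1/(2a)$, each point of $G$ has mass $8\epsilon/N$, and the further point has the remaining mass. The concepts are the sets $G\setminus R$, where $R\subseteq G$ is a set of $d$ *holes*. This class has VC dimension $d$.

Only the $x_i$ can move, with $\Delta(x_i)=[L]\times\{i\}\times[w]$. Call a column *open* if $h$ accepts at least half of it. In (i), use the worst-case rule. In (ii), the shortlist of a rejected $x_i$ consists of the accepted points of $\Delta(x_i)$ in the first open column. If there are no such points, it is any one point of $\Delta_h(x_i)$. In both cases, $x_i$ is misclassified whenever the first open column contains an accepted hole belonging to $\Delta(x_i)$.

*A good sample.* Choose $R$ uniformly, and suppose the learner has $m\le N/(256\epsilon)$ labeled examples. Each point of $G$ is drawn at most $1/32$ times in expectation. Call the sample *good* if it contains at most $d/2$ of the holes and fewer than $aw/4$ points of each column.

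By Markov's inequality, the first condition fails with probability at most $1/16$. In (i), the second fails with probability at most $1/8$, again by Markov's inequality. In (ii), we have $a\ge1/(8\epsilon)$, and the Chernoff bound shows that it fails with probability at most
$$
L(e/8)^{aw/4}\le Le^{-w/(32\epsilon)}\le L\delta/d\le1/64.
$$
So the sample is good with probability at least $1/2$.

Condition on a good labeled sample and on the output $h$. The $d'\ge d/2$ unseen holes form a uniform $d'$-subset of the unseen points of $G$. Hence any set $A'$ of unseen points with $d|A'|\le N$ contains a hole with probability at least
$$
1-e^{-d'|A'|/N}\ge\frac{d|A'|}{4N}.\tag{4}
$$

If no column is open, then $h$ rejects at least $N/2-d\ge N/4$ positive points, and its loss is at least $2\epsilon$. Otherwise, let $A$ be the set of accepted unseen points in the first open column. Then $aw/4\le|A|\le aw$.

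*Case (i).* Apply (4) to each set $A\cap\Delta(x_i)$, which is allowed because $dw\le N$. The expected number of these sets that contain a hole is at least $d/16$. This number never exceeds $d$, so it is at least $d/32$ with probability at least $1/32$. The loss is then at least $d/(64a)\ge2\epsilon$. Overall, the learner fails with probability at least $1/64>\delta$.

*Case (ii).* Apply (4) to $A$, which is allowed because $d\le L$. It contains a hole with probability at least $d/(16L)\ge4\delta$. One misclassified $x_i$ already costs $1/(2a)\ge2\epsilon$. Overall, the learner fails with probability at least $2\delta$.

In both cases, some fixed target makes the learner fail with probability greater than $\delta$. So it needs more than $N/(256\epsilon)$ labels, and substituting $N=Law$ gives the two bounds. ∎

## 6 Discussion

Finite VC dimension suffices for learning with improvements as soon as each agent's move can be narrowed down to boundedly many candidates. The optimal number of labels grows linearly with the number of candidates, and the impossibility result of [ABN+25] is the case in which that number is infinite. A successful learner must in general accept some false positives. It controls how many agents move to them, and it can do so without further labels.

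Several questions remain. Our bound on unlabeled examples is linear in the local dual dimension, which is small for halfspaces and Boolean classes but can be exponential in $d$. We do not know whether a bound polynomial in $d$ always holds. We also do not know whether the factor $1/\delta$ is needed for least-effort agents specifically. The learner enumerates traces and is not computationally efficient. Finally, our characterization quantifies over all improvement functions, so it does not answer the question of [ABN+25] about a single fixed $\Delta$ under the worst-case rule.
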